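# Weight groups and the cost of inclusionwise maximal solutions in the 0–1 knapsack problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** Combinatorial optimization, 0–1 knapsack problem, inclusionwise maximal solutions, problem instance hardness

## Abstract

Jooken, Leyman and De Causmaecker built hard 0–1 knapsack instances from groups of exponentially decreasing weights. They explained the hardness in part by inclusionwise maximal solutions that are too good to be pruned. We ask how much work $N$ such solutions really force. If the $n$ weights form $g$ groups, each spanning a factor of at most 2, we show that $O(n^3N^{g/(g+1)})$ arithmetic operations suffice, however large the coefficients are. For every $g$, this exponent is optimal for pure dynamic programming, meaning $(\max,+)$ circuits built from the weights and the capacity. The lower bound comes from a new stochastic generator, and it also shows that the meet-in-the-middle exponent $n/2$ is optimal in this model. Without a limit on $g$, an algorithm of any kind with running time $N^{1-\delta}$ times a polynomial, for a fixed $\delta>0$, would beat exhaustive search for general Boolean circuit satisfiability by an exponential factor.

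## 1. Introduction

The size of a knapsack instance says little about the time needed to solve it, so one would like to know which other quantities do. Jooken, Leyman, & De Causmaecker (2022) drew attention to the *inclusionwise maximal solutions* (IMSs): the feasible packings to which no item can be added. In their noisy multi-group exponential (NMGE) instances, the weights form groups of exponentially decreasing size. For suitable parameters every IMS is nearly optimal, which makes the IMSs difficult to discard by bounding.

This explanation leaves a question open. Solutions that cannot be discarded might still be handled together. Moreover, nearly optimal IMSs are easily obtained with a single group of similar items. **Does an algorithm have to pay for every IMS, and what do the exponentially decreasing groups contribute?**

Let $N$ be the number of IMSs. To our knowledge, the best earlier time bound in terms of $N$ is linear in $N$ and comes from enumeration. This paper makes three contributions.

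1. If the weights form $g$ groups, each spanning a factor of at most 2, then $O(n^3N^{g/(g+1)})$ arithmetic operations suffice. Theorem 1 gives a version for groups of any width. The IMSs can be counted within the same bound, and for optimization only the IMSs that respect item dominance need to be included in $N$.

2. For every $g$, the exponent $g/(g+1)$ is optimal for pure dynamic programming (Theorem 2). The generated instances have $|p_j-w_j|=1$, and with high probability all their IMSs are nearly optimal. The exponent persists for heuristic circuits that produce only feasible solutions and find the optimum for a constant fraction of the profit perturbations.

3. With no limit on the number of groups, an algorithm of any kind with exponent below 1 would give an exponential improvement for general circuit satisfiability (Theorem 3).

Thus many exponentially decreasing groups are necessary for the cost to approach one step per IMS. For pure dynamic programming they are also sufficient in the worst case.

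Section 2 gives the definitions and Section 3 discusses earlier work. Section 4 describes the generator and Section 5 contains the proofs. Section 6 compares the results with other bounds, and Section 7 concludes.

## 2. Problem description

An instance has a capacity $c$ and $n$ items with positive integer profits $p_j$ and weights $w_j$. The problem is

$$\max\Big\{\sum_{j=1}^n p_jx_j \;:\; \sum_{j=1}^n w_jx_j\le c,\ x\in\{0,1\}^n\Big\}.$$

We assume $\max_j w_j\le c<\sum_jw_j$. We identify sets with their 0–1 vectors and write $[i]=\{1,\dots,i\}$ and $w(X)=\sum_{j\in X}w_j$, and similarly for other vectors. Comparisons count as arithmetic operations.

**Definition 1.** An IMS is a feasible set contained in no other feasible set. A set $X$ is a *cover* of an integer $r$ if $w(X)\ge r$. It is a *minimal cover* if no proper subset is a cover of $r$.

Put $q=w([n])-c$. The IMSs are exactly the complements of the minimal covers of $q$.

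**Definition 2.** A *grouping* cuts the list of items, sorted by weight, into $g$ consecutive groups. The *ratio* $\rho_k$ of group $k$ is its largest weight divided by its smallest. We put

$$\rho=\rho_1\cdots\rho_g,\qquad \Phi=(N^g\rho)^{1/(g+1)}.$$

If all ratios are at most 2, then $\Phi\le 2N^{g/(g+1)}$.

A dynamic program is called *pure* if it combines the profits using only maxima and sums, in a pattern that does not depend on the profits. The standard formalization is as follows (Jukna, 2023).

**Definition 3.** Fix the weights and the capacity. A $(\max,+)$ *circuit* is an acyclic network with one output node. Its input nodes hold a profit $p_j$ or the constant 0. Every other node takes the maximum or the sum of two predecessors. Its *size* is its number of nodes.

Each node $v$ *produces* a set $P_v\subseteq\mathbb Z_{\ge0}^n$. An input produces the corresponding unit vector or the zero vector, a maximum produces the union of its predecessors' sets, and a sum produces their Minkowski sum. The value of $v$ is therefore $\max_{x\in P_v}p\cdot x$. The circuit is *sound* if its output produces only feasible solutions.

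A circuit may depend on the weights and the capacity in any way. If it never exceeds the optimum for nonnegative profits, then it is sound, as one sees by taking $p=w$ and taking unit vectors for $p$.

## 3. Literature overview

Bellman's (1957) recursion takes $O(nc)$ steps and is a pure dynamic program. Recent pseudopolynomial algorithms depend on the largest weight instead of the capacity (Bringmann, 2023; Jin, 2023; Zhou, 2026). For large coefficients, Horowitz & Sahni (1974) obtained $2^{n/2}$ steps, up to a polynomial factor. Randomized subset sum algorithms with a smaller exponent have recently appeared (Li & Ye, 2026; OpenAI, 2026). Such bounds transfer to the knapsack problem (Nederlof, van Leeuwen, & van der Zwaan, 2012).

The IMSs can be listed in polynomial time per solution (see Lawler, Lenstra, & Rinnooy Kan, 1980). Megiddo (2024) records the bound $O(nN)$ for optimizing over a precomputed list. Jooken, Leyman, & De Causmaecker (2023) showed that features derived from the IMSs, including $N$, help to predict running times, and they computed $N$ in time $O(nc)$. Some NMGE instances remain unsolved within the time limit by the recent solver of da Silva, de Queiroz, & Schouery (2026).

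Our algorithm builds the decision diagram of the capacity constraint by the interval method of Behle (2008) and Abío et al. (2012). That method is known, and our contribution is the bound on the size of the diagram. The proof separates states with many completions from states with few, in the spirit of the degree splitting of Alon, Yuster, & Zwick (1997).

Chvátal (1980) and Jukna & Schnitger (2011) proved exponential lower bounds for classes of branching algorithms. Hosaka et al. (1997) gave constraints whose decision diagrams have size $2^{\Omega(\sqrt n)}$ under every variable order. Pelleriti & Pokutta (2026) proved a bound $2^{\Omega(n)}$ for linear and semidefinite formulations of explicit knapsack polytopes. Their models are stronger than ours, but the bound does not identify the constant in the exponent. None of these results concerns the dependence on $N$.

Our Lemma 5 is the thin-set argument of Gashkov & Sergeev (2012), included with a proof. Lemma 4 adapts the list-size argument for random linear codes of Zyablov & Pinsker (1981). Section 5.3 uses the classical encoding of equations in digits (Karp, 1972), arranged so that few IMSs arise.

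## 4. Problem instance generator

We first give the idea. The heaviest group has very many packings that come close to the capacity. Each subsequent group has $m$ items and is lighter by a factor of about $2^m$. Roughly one packing in $2^m$ is close enough to the capacity to leave a real choice in that group, and it then has about $2^m$ continuations. Further groups therefore add decisions while hardly increasing the number of IMSs. Unlike in NMGE instances, the noise in a weight is proportional to its scale.

The parameters are integers $g\ge1$, $m\ge1$ and $a\ge0$, where $a$ widens the heaviest group. Put

$$h=gm+a,\qquad n=2h,\qquad d=\lceil\sqrt n\rceil .$$

Let $e_j=m\lceil j/m\rceil$ for $j\le gm$, and $e_j=\min(j,h)$ for $gm<j\le n$. These exponents satisfy

$$\min(j,h)\le e_j\le\min(j+m-1,\,h).\tag{1}$$

With $M_j=2^{e_j+3d}$, the generator makes the following independent choices.

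- **Weights.** Draw $u_j$ uniformly from $\{M_j+1,\dots,2M_j\}$ and set $w_j=(n+1)u_j$.
- **Capacity.** Draw a uniformly random set $K^*\subseteq[n]$ and set $c=w(K^*)$.
- **Profits.** Draw a uniformly random set $B\subseteq[n]$. Set $p_j=w_j+1$ for $j\in B$ and $p_j=w_j-1$ otherwise.

The first $g-1$ groups contain $m$ consecutive items each and have ratio below 2. The remaining items form the last group, whose ratio is below $2^{a+1}$. Hence $\rho\le2^{g+a}$.

Let $S=\{K\subseteq[n]:w(K)=c\}$. Every set $K$ satisfies

$$p(K)=w(K)+|B|-|K\triangle B|.$$

A feasible set outside $S$ has weight at most $c-n-1$. Therefore **the optimal solutions are exactly the members of $S$ nearest to $B$ in Hamming distance.**

## 5. Theoretical properties

Sections 5.1 and 5.3 concern arbitrary instances, and Section 5.2 concerns the generator. Table 1 collects the recurring notation.

**Table 1.** Recurring notation.

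| Expression | Meaning |
|---|---|
| $N$ | Number of IMSs |
| $q$ | Weight that must be left out of the knapsack |
| $g,\ \rho$ | Number of groups and product of their ratios |
| $\Phi$ | $(N^g\rho)^{1/(g+1)}$ |
| $T_i$ | $w([i])$ |
| $\mathcal C_i(r)$ | Family of minimal covers of $r$ contained in $[i]$ |
| $S$ | Family of sets of weight exactly $c$ |

### 5.1. Instances with few groups

Number the items so that $w_1\le\dots\le w_n$. We decide on them from heavy to light. At *level* $i$ the items of $[i]$ remain, and an integer *residual* $r$ still has to be covered.

A nonempty set $Y\subseteq[i]$ belongs to $\mathcal C_i(r)$ exactly when $w(Y)-w_{\min Y}<r\le w(Y)$. Consequently, for $j\le i$, $Z\subseteq[i]\setminus[j]$ and nonempty $Y\subseteq[j]$,

$$Z\cup Y\in\mathcal C_i(r)\iff Y\in\mathcal C_j(r-w(Z)).\tag{2}$$

Fix a real number $t>0$. A residual $r$ with $0<r\le T_i$ is *poor* at level $i$ if $|\mathcal C_i(r)|\le t$, and *rich* otherwise. Such a residual has at least one minimal cover, and all its covers are nonempty. Let $\mathcal U_i$ be the union of $\mathcal C_i(r)$ over all poor residuals at level $i$.

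The difficulty is that the families $\mathcal C_i(r)$ are not nested. Every poor residual could have its own few covers, making $\mathcal U_i$ very large. The first lemma limits this effect inside one group.

**Lemma 1.** *Let $t\ge1$, and let the items $j+1,\dots,i$ lie in group $k$. There are at most $5n\rho_kt$ different sets $Y\setminus[j]$ with $Y\in\mathcal U_i\cup\{\emptyset\}$.*

**Proof.** To each nonempty $Z\subseteq\{j+1,\dots,i\}$ assign the interval

$$J(Z)=\big(w(Z)-w_{\min Z},\ w(Z)+T_j\big].$$

We claim that $r\in J(Z)$ if and only if some $Y\in\mathcal C_i(r)$ has $Y\setminus[j]=Z$. Given such a $Y$, minimality yields

$$w(Z)-w_{\min Z}\le w(Y)-w_{\min Z}<r\le w(Y)\le w(Z)+T_j.$$

Conversely, let $r\in J(Z)$. If $r\le w(Z)$, take $Y=Z$. Otherwise $0<r-w(Z)\le T_j$, and by (2) we may join $Z$ to any member of $\mathcal C_j(r-w(Z))$. This proves the claim. In particular, a poor residual lies in $J(Z)$ for at most $t$ sets $Z$.

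Since $T_i\le n\rho_kw_{j+1}$, we can cut $(0,T_i]$ into $\lceil n\rho_k\rceil$ half-open cells of length at most $w_{j+1}$. In each cell that contains a poor residual, mark the smallest and the largest one.

Every $J(Z)$ has length at least $w_{j+1}$, so it cannot lie strictly between the two marks of one cell. Thus, if it contains a poor residual, it contains a marked one. At most $2t\lceil n\rho_k\rceil\le4n\rho_kt$ nonempty sets $Z$ therefore occur. The empty set adds one more. □

The next lemma combines the groups.

**Lemma 2.** *For every $t>0$ and every level $i$, we have $|\mathcal U_i|\le(5nt)^g\rho$.*

**Proof.** If $t<1$, there is no poor residual, so let $t\ge1$. Take $Y\in\mathcal C_i(r)$ with $r$ poor, and let $j\le i$ be such that $Y\cap[j]\neq\emptyset$. Put $Z=Y\setminus[j]$.

By (2), $Y\cap[j]\in\mathcal C_j(r-w(Z))$, so $0<r-w(Z)\le T_j$. Again by (2), taking the union with $Z$ maps $\mathcal C_j(r-w(Z))$ injectively into $\mathcal C_i(r)$. Hence $r-w(Z)$ is poor at level $j$. We conclude that $Y\cap[j]\in\mathcal U_j\cup\{\emptyset\}$ for every $j\le i$.

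Cut $[i]$ at the group boundaries into at most $g$ segments, and apply Lemma 1 at the upper end of each segment. The part of $Y$ in group $k$ has at most $5n\rho_kt$ possibilities. These parts determine $Y$, and each factor is at least 1. □

We can now bound the number of states that have to be distinguished.

**Theorem 1.** *For every instance and every grouping, an optimal solution can be found with $O(n^3\Phi)$ arithmetic operations. The algorithm needs to know neither $N$ nor the grouping. Moreover, a sound $(\max,+)$ circuit of size $O(n^2\Phi)$ computes the optimum for all profit vectors.*

**Proof.** The subset sums of $[i]$ cut the line into $(-\infty,0]$, the intervals $(\sigma,\sigma']$ between consecutive sums, and $(T_i,\infty)$. Residuals in the same interval have the same covers in $[i]$. A *state* at level $i$ is an interval that contains $q-w(X)$ for some $X\subseteq[n]\setminus[i]$.

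*Counting the states.* By (2), each $X$ with a rich residual extends to more than $t$ members of $\mathcal C_n(q)$. Different sets $X$ give different members, so there are at most $N/t$ such sets.

If a state $(\sigma,\sigma']$ contains a poor residual $r$, then $\sigma'$ is the weight of a lightest cover of $r$ in $[i]$. This cover is minimal and so lies in $\mathcal U_i$. By Lemma 2, the number of states at level $i$ is at most

$$2+N/t+(5nt)^g\rho .$$

Choose $t$ with $5nt=(N/\rho)^{1/(g+1)}$. The bound becomes $2+5n\Phi+\Phi\le8n\Phi$.

*Constructing the states.* Keep the states already found at each level in a balanced search tree, and start with the call $(n,q)$. A call $(i,r)$ first looks for a stored state containing $r$. If there is none, it calls $(i-1,r)$ and $(i-1,r-w_i)$, receives intervals $I$ and $I'$, and stores $I\cap(I'+w_i)$. The two intervals at level 0 are known in advance.

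The stored interval is correct because the subset sums of $[i]$ are those of $[i-1]$ together with their translates by $w_i$. Each state is created once and causes two searches. A level has at most $2^n+1$ intervals, so a search or insertion takes $O(n)$ operations. The total is $O(n^3\Phi)$.

*Optimizing.* Let $F_i(r)$ be the largest value of $p([i]\setminus Y)$ over covers $Y\subseteq[i]$ of $r$. It depends only on the state of $r$. We have $F_0(r)=0$ for $r\le0$, and

$$F_i(r)=\max\{\,p_i+F_{i-1}(r),\ F_{i-1}(r-w_i)\,\},$$

where a term is omitted if its residual exceeds $T_{i-1}$. This is a sound circuit with at most two operations per state, and its output $F_n(q)$ is the optimum. Backtracking gives an optimal solution. □

The same states yield the five counting-based features of Jooken et al. (2023).

**Corollary 1.** *The number of IMSs, and the minimum, maximum, mean and variance of their weights, can be computed with $O(n^3\Phi)$ arithmetic operations.*

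**Proof.** We have $\mathcal C_i(r)=\{\emptyset\}$ for $r\le0$, and $\mathcal C_i(r)=\emptyset$ for $r>T_i$. Otherwise $\mathcal C_i(r)$ is the disjoint union of $\mathcal C_{i-1}(r)$ and $\{Y\cup\{i\}:Y\in\mathcal C_{i-1}(r-w_i)\}$. Hence the count, the extreme weights, the sum of the weights and the sum of their squares can be propagated with $O(1)$ operations per state. □

Jooken et al. (2022) also observed that dominated items tend to make instances easier. This saving can be combined with ours. Order items of equal weight by nonincreasing profit, and say that $j$ *dominates* $i$ if $j<i$ and $p_j\ge p_i$. Let $N^*\le N$ count the IMSs that contain, with each item, all items dominating it.

**Corollary 2.** *An optimal solution can be found with $O\big(n^3((N^*)^g\rho)^{1/(g+1)}\big)$ arithmetic operations.*

**Proof.** By an exchange, an optimal solution with the smallest sum of indices is counted by $N^*$.

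Add to each state a threshold $\tau\in\{p_1,\dots,p_n,\infty\}$, initially $\infty$. Packing item $i$ replaces $\tau$ by $\min(\tau,p_i)$, and leaving it out is allowed only if $p_i<\tau$. These rules enforce exactly the dominance condition. Call $Y\subseteq[i]$ *admissible* for $\tau$ if the rules allow it to be the set left out. The heaviest admissible set is $\{j\le i:p_j<\tau\}$, and we denote its weight by $T_i(\tau)$. Deleting the smallest index of an admissible set preserves admissibility, so a lightest admissible cover is a minimal cover.

Now restrict covers and subset sums to admissible sets, and replace $T_i$ by $T_i(\tau)$. Relation (2) holds for admissible $Z$, using on its right side the threshold $\tau_Z$ reached after the decisions $Z$. Lemma 1 holds for each fixed $\tau$, with $w(Z)+T_j(\tau_Z)$ as the right end of $J(Z)$. In Lemma 2, choose the parts of $Y$ from heavy to light. The parts already chosen determine the threshold for the next segment, so the same product bound holds for each initial $\tau$.

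A level thus has at most $N^*/t+(n+1)\big(2+(5nt)^g\rho\big)$ states. Choose $5nt=(N^*/\rho)^{1/(g+1)}$, and run the construction of Theorem 1 with the allowed transitions only. □

### 5.2. A matching lower bound for pure dynamic programming

We return to the generator and its numbering of the items. The plan is to show that $S$ is large, while each node of a circuit can account for only a few of its members. We begin with two counts.

**Lemma 3.** *Each of the following holds with probability at least $1-1/n$:*

$$N\le n^3\,2^{h+m},\qquad |S|\ge\frac{2^{h-3d}}{3n^2}.$$

**Proof.** We have $q=w(X^*)$ for the uniformly random set $X^*=[n]\setminus K^*$. If $q=0$, then $N=1$, so it suffices to count nonempty minimal covers. Fix a set $X$ with smallest index $j$. There are $2^{n-j}$ such sets. If $X$ is a minimal cover of $q$, then

$$0\le u(X)-u(X^*)<2M_j.\tag{3}$$

Let $i$ be the largest index above $j$ at which $X$ and $X^*$ differ, or $i=j$ if there is none. A given value of $i$ has probability at most $2^{-(n-i)}$.

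Given $X^*$, event (3) has probability at most $2M_j/M_i$. For $i>j$ this follows by fixing all weights except $u_i$, and for $i=j$ it is trivial. By (1), the expected number of nonempty minimal covers is at most

$$\sum_{j\le i}2^{i-j}\,\frac{2M_j}{M_i}=\sum_{j\le i}2^{\,1+(e_j-j)+(i-e_i)}\le n^2\,2^{m+h}.$$

Markov's inequality gives the first statement.

For the second, fix the weights and partition the $2^n$ sets into classes of equal weight. There are at most $2nM_n+1\le3nM_n$ classes. The classes with fewer than $2^n/(3n^2M_n)$ members therefore contain at most $2^n/n$ sets in total. Since $S$ is the class of the uniformly random set $K^*$ and $M_n=2^{h+3d}$, the statement follows. □

Next we show that sets of equal weight are well spread. Let $V(r)=\sum_{i\le r}\binom ni$, and let $R$ be the largest integer with $V(R)\le2^h$. A *test family* is either a Hamming ball of radius $R$, or the family of all subsets of a set of at most $h$ items. There are at most $2^{n+1}$ test families, each with at most $2^h$ members.

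**Lemma 4.** *With probability at least $1-2^{1-h}$, no test family contains $2^d$ sets of equal weight.*

**Proof.** Any family of at least $2^d$ sets contains $X,Y_1,\dots,Y_d$ such that the indices $k_l=\max(X\triangle Y_l)$ are strictly increasing. To see this, let $k_d$ be the largest item on which the members disagree, and split the family according to that item. Apply induction to the larger part, and take $Y_d$ from the other part.

We take a union bound over such configurations. There are at most $2^{n+1}$ choices for the test family, $2^h$ for $X$, and $2^n$ for $\{k_1,\dots,k_d\}$. The set $Y_l$ lies in the test family and agrees with $X$ above $k_l$. By (1), it has at most $2^{\min(k_l,h)}\le2^{e_{k_l}}$ possibilities.

For a fixed configuration, reveal $u_1,u_2,\dots$ in this order. The equation $u(X)=u(Y_l)$ involves no index above $k_l$, and it determines $u_{k_l}$ from the earlier values. All $d$ equations thus hold with probability at most $\prod_l2^{-e_{k_l}-3d}$. Since $3d^2\ge6h$, the total probability is at most $2^{5h+1-3d^2}\le2^{1-h}$. □

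The last lemma turns this property into a restriction on circuits.

**Lemma 5.** *If the conclusion of Lemma 4 holds, then a sound circuit of size $L$ produces at most $2^{3d}L$ members of $S$ at its output.*

**Proof.** Let $S'$ be the family of these members, and assume that it is nonempty. Evaluate the circuit at $p=w$. At each maximum node whose predecessors have different values, delete the connection to the smaller one. By induction, each node now produces exactly the heaviest vectors that it produced before. By soundness, the output now produces exactly $S'$.

For a node $v$ of this circuit, put

$$Q_v=\{y\in\mathbb Z_{\ge0}^n:P_v+y\subseteq S\}.$$

Let $\kappa=2^d$, and call $v$ *large* if $|P_v|\ge\kappa$ and *small* otherwise. Input nodes are small.

We claim that $|Q_v|<\kappa$ for every large $v$. Suppose that $Q_v$ is nonempty. Since $P_v+Q_v\subseteq S$, both families consist of 0–1 vectors, each family has constant weight, and no item is used by both. One of them therefore uses at most $h$ items and has fewer than $\kappa$ members by Lemma 4. That family must be $Q_v$.

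If the output is small, we are done. Otherwise take $x\in S'$ and walk backwards from the output through large nodes $v$, maintaining $x\in P_v+Q_v$. This holds at the output because there $0\in Q_v$.

- At a maximum node, write $x=z+y$ with $y\in Q_v$ and $z\in P_{v'}$ for a predecessor $v'$. Then $y\in Q_{v'}$. If $v'$ is large, move there, and otherwise stop. At most $2\kappa^2\le\kappa^3$ vectors $x$ can stop at $v$.
- At a sum node, write $x=z'+z''+y$ with $z'\in P_{v'}$, $z''\in P_{v''}$ and $y\in Q_v$. Then $z''+y\in Q_{v'}$ and $z'+y\in Q_{v''}$. Move to a large predecessor if there is one, and otherwise stop. At most $\kappa^3$ vectors $x$ can stop at $v$.

Every walk stops, so $|S'|\le\kappa^3L$. □

We combine the three lemmas with the bounded differences inequality (McDiarmid, 1989). If a function $D$ of $n$ independent bits changes by at most 1 when one bit changes, then for $\theta>0$ each of the events $D\ge\mathbb ED+\theta$ and $D\le\mathbb ED-\theta$ has probability at most $e^{-2\theta^2/n}$.

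**Theorem 2.** *There is an absolute constant $n_0$ such that, for all $g,m,a$ with $n\ge n_0$, the generated weights and capacity have the following properties with probability at least $1-3/n$.*

1. *We have $N\le n^32^{n/2+m}$ and $\Phi\le2n^32^{n/2}$. For every $B$, every IMS has at least $1-O(1/n)$ times the optimal profit.*
2. *A sound $(\max,+)$ circuit that returns the optimum for every $B$ has size at least $2^{n/2-6\lceil\sqrt n\rceil}/(3n^2)$.*
3. *A sound $(\max,+)$ circuit of size at most $2^{n/2-8n^{3/4}}$ returns the optimum with probability at most $2e^{-\sqrt n/2}$ over the choice of $B$.*

**Proof.** At least $h$ items have $e_j=h$. Except with probability $e^{-\Omega(n)}$, the set $K^*$ contains at least $h/4$ of them but not all of them. Then $c<w([n])$ and $\max_jw_j\le8c/h$. Assume this event and the conclusions of Lemmas 3 and 4. For large $n$, they hold together with probability at least $1-3/n$.

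*Part 1.* The bound on $N$ is Lemma 3. Since $\rho\le2^{g+a}$ and $g(h+m)+a=(g+1)h$,

$$\Phi\le\big(n^{3g}\,2^{g(h+m)}\,2^{g+a}\big)^{1/(g+1)}\le2n^32^h.$$

Every IMS has weight greater than $c-8c/h$. The profit and weight of a set differ by at most $n$, and $c\ge2^h$. This gives the stated ratio.

*Part 2.* Each $K\in S$ is the unique optimum when $B=K$. The circuit must therefore produce all of $S$, and Lemmas 3 and 5 give the bound.

*Part 3.* The entropy bound gives $V(\lfloor n/10\rfloor)\le2^{0.47n}$, so $R+1\ge(n+1)/10$. Hence

$$V(r+1)\le\frac{n+1}{r+1}V(r)\le10\,V(r)\qquad(R\le r<n).\tag{4}$$

In particular, $V(R)>2^h/10$.

Let $D$ be the Hamming distance from $B$ to $S$. There are $|S|V(R)$ pairs $(K,B)$ with $K\in S$ and $|K\triangle B|\le R$. By Lemma 4, each $B$ occurs in fewer than $2^d$ of them. For large $n$ this gives

$$\Pr(D\le R)\ge\frac{|S|V(R)}{2^{n+d}}\ge\frac{2^{-4d}}{30n^2}\ge e^{-4\sqrt n}.$$

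The lower tail of the bounded differences inequality now implies $\mathbb ED\le R+\sqrt2\,n^{3/4}$. The upper tail then implies

$$\Pr\big(D>R+2n^{3/4}\big)\le e^{-2(2-\sqrt2)^2\sqrt n}\le e^{-\sqrt n/2}.$$

Let the circuit have size $L$, and let $S'$ be the part of $S$ that it produces. If it returns the optimum and $D\le R+2n^{3/4}$, then $B$ lies within that distance of $S'$. By (4) and Lemma 5, this has probability at most

$$|S'|\cdot2^h\cdot10^{2n^{3/4}}\cdot2^{-n}\le L\,2^{3d-h+7n^{3/4}}\le2^{3d-n^{3/4}}.$$

For large $n$ the last expression is at most $e^{-\sqrt n/2}$. Adding the two probabilities completes the proof. □

*Choice of the parameters.* Fix $g$, take $a=0$ and let $m$ grow. All ratios are below 2 and $N\le2^{(g+1)m+o(m)}$, while circuits need size $2^{gm-o(m)}$. No size bound $n^{O(1)}N^\alpha$ with $\alpha<g/(g+1)$ is therefore possible. For every $a$ the required size is at least $\Phi^{1-o(1)}$, so the dependence on $\rho$ is also attained. Finally, taking $m=1$ and $a=0$ and letting $g$ grow gives instances that require size $N^{1-o(1)}$.

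### 5.3. Arbitrary algorithms and arbitrarily many groups

Theorem 2 does not cover algorithms that inspect the profits. For these we give a reduction, which again uses exponentially decreasing weights to keep $N$ small. Call a list of items *superincreasing* if each weight exceeds the sum of all earlier ones.

**Lemma 6.** *In a superincreasing list of $k\ge1$ items, every integer $r$ has at most $k$ minimal covers.*

**Proof.** For $r\le0$ there is only the empty cover. Otherwise, consider a minimal cover with lightest item $j$. Its other items have total weight in $[r-w_j,r)$. Two different sets of items heavier than $j$ differ in weight by more than $w_j$, as one sees from the heaviest item on which they disagree. Hence $j$ determines the cover. □

**Theorem 3.** *Fix $0<\delta<1$ and an integer $\ell\ge1$. Consider the instances with $p=w$ in which every IMS has at least $\ell/(\ell+1)$ times the optimal profit. Suppose that an algorithm solves them in time $N^{1-\delta}$ times a polynomial in the input length. Then satisfiability of Boolean circuits with $\nu$ inputs and $s$ gates can be decided in time $2^{(1-\delta)\nu}(\nu+s)^{O(1)}$.*

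**Proof.** We may assume that all gates are two-input NAND gates, numbered topologically with output gate $s$, and that every input is used. Put $E_k=8^{s-k}$. For an input or gate $z$, let $f(z)$ be the sum of $E_k$ over all wires leading from $z$ into a gate $k$.

Create an item of weight $f(z)$ for each input $z$. For each gate $k$, create a value item of weight $2E_k+f(k)$ and a slack item of weight $E_k$.

For any set $X$ of these items, the base-8 digit of $w(X)$ at $E_k$ is $\alpha+\beta+2\gamma+\gamma'\le5$. Here $\alpha$ and $\beta$ indicate whether $X$ contains the items feeding gate $k$, while $\gamma$ and $\gamma'$ indicate its value item and slack item. There are no carries. Given $\alpha$ and $\beta$, the digit equals 3 for exactly one pair $(\gamma,\gamma')$, and that pair has $\gamma=\mathrm{NAND}(\alpha,\beta)$. The sets of weight $3\sum_kE_k$ therefore correspond to the evaluations of the circuit.

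Delete the value item of the output gate, which has weight 2, and put $q=3\sum_kE_k-2$. A set of weight $q$ now exists exactly when the circuit is satisfiable. The total weight is $W=5\sum_kE_k-2$. Take $p=w$ and $c=W-q=2\sum_kE_k$. Every item fits, and the optimum equals $c$ exactly when the circuit is satisfiable.

The items of the gates after $k$ weigh at most $5\sum_{l>k}E_l<E_k$ in total. Hence the $2s-1$ gate items, sorted by weight, are superincreasing. Once the input items of a minimal cover of $q$ are fixed, its gate items form a minimal cover of the remaining residual. Lemma 6 gives $N\le2s\,2^\nu$.

Finally, add $\ell$ items of weight and profit $W$, and increase the capacity by $\ell W$. This leaves $q$ unchanged. Since $W>q$, it creates no new set of weight $q$, and the only new minimal covers are the $\ell$ singletons. Every IMS now has profit at least $\ell W$, while the capacity is below $(\ell+1)W$. The assumed algorithm thus applies, with $N\le2s\,2^\nu+\ell$ and polynomial input length. □

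The theorem concerns general circuits, for which we know of no such algorithm. It does not rely on the Exponential Time Hypothesis, which was reported refuted in 2026 (see MIT Hardness Group et al., 2026).

## 6. Comparison with other bounds

Theorem 1 is never worse than enumeration by more than a polynomial factor, because the grouping into single items gives $\Phi\le N$. A single group gives $\Phi=\sqrt{Nw_{\max}/w_{\min}}$. For weights within a polynomial factor of each other, this replaces $2^n$ by $N$ under the square root of Horowitz & Sahni (1974).

The bound is most useful when the coefficients are large and $N$ is far below $2^n$. It gives no improved guarantee on the published NMGE dataset, where $c\le10^{10}$ and $N$ often exceeds $10^{100}$ (Jooken et al., 2023). Our results are asymptotic, and we report no experiments.

On the instances of Theorem 2, the three bounds $nc$, $2^{n/2}$ and $n^2\Phi$ all equal $2^{n/2+o(n)}$. The theorem shows that pure dynamic programming cannot improve this exponent, even by a random choice among sound circuits that succeeds with constant probability. The recent algorithms with exponent below $n/2$ therefore cannot be simulated at the same cost by such circuits. They also show that Theorem 2 cannot extend to all algorithms.

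## 7. Conclusions and further work

The number of IMSs bounds the hardness of an instance more sharply when it is read together with the number of weight groups. With $g$ groups of ratio at most 2, about $N^{g/(g+1)}$ steps suffice, and pure dynamic programming needs this exponent in the worst case. With no limit on the number of groups, lowering the exponent below 1 by any method would give an exponential improvement for circuit satisfiability.

Two questions remain. For fixed $g$, we do not know the best exponent for algorithms that use the profits to prune or that use algebraic cancellation. It is also open whether linear programming formulations of the generated instances require size $2^{n/2-o(n)}$.
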